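# An Exponential Barrier for Convex Surrogates in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured prediction is usually reduced to the minimization of a convex surrogate loss, with a comparison inequality converting surrogate error into target error. We show that this approach can be exponentially inefficient on an otherwise easy problem: predicting $k\times k$ positive definite matrices of polynomial bit length under the squared geodesic distance. This loss has a consistent convex surrogate of polynomial dimension. Yet, whatever the decoding, every bounded convex surrogate has exponential dimension or an exponentially weak comparison inequality, and Lipschitz surrogates on infinite dimensional Hilbert spaces do no better. In contrast, a sequence of polynomially many least squares problems satisfies a linear comparison inequality with an absolute constant, up to an exponentially small remainder. The lower bound extends to sequences of arbitrary convex surrogates. When the logarithm of the condition number is at most of order $k$, it shows that the number of least squares problems is optimal up to logarithmic factors.

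## 1 Introduction

In structured prediction the outputs are objects such as rankings, graphs or points on a manifold, and the loss is rarely convex. The standard remedy is to minimize a convex surrogate and decode the result. A comparison inequality then bounds the excess target risk by the excess surrogate risk [1]. Ciliberto, Rudi and Rosasco [2] showed that least squares regression on a Hilbert space embedding of the outputs does this for a very wide class of losses. They asked whether other surrogates would give tighter comparison inequalities. Later work made the goal quantitative: both the dimension of the surrogate [3] and the constants in its comparison inequality [4] should be polynomial in the description length of an output.

Two obstructions to this goal are known. Some losses have no consistent convex surrogate of small dimension [3, 5, 6]. Others cannot be minimized with polynomially many statistical queries, that is, from approximate expectations, and this rules out efficient convex relaxations [7]. If neither obstruction is present, is there always an efficient convex surrogate?

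We show that the answer is no, for a standard loss covered by the framework of [2]. The outputs are $k\times k$ positive definite matrices with eigenvalues in $[e^{-R},e^R]$, and the loss is the normalized squared geodesic distance [8]. Neither obstruction is present. A sequence of $O(R)$ least squares regressions solves the problem to any fixed accuracy (Thm. 1), and there is a consistent convex surrogate of dimension polynomial in $k$ and $R$ (Thm. 2).

Our main result (Thm. 3) is that, for $R=k^2$, every convex surrogate of subexponential size fails. There are predictions with surrogate excess risk $2^{-\Omega(k)}$ whose decoding is essentially no better than always predicting the identity matrix, although the Bayes risk is close to zero. With polynomial constants, even $o(k/\log k)$ adaptively chosen convex surrogates fail. We know of no earlier lower bound against all convex surrogates for a loss that avoids both obstructions.

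Sec. 2 presents the problem and the multi-stage algorithm. Sec. 3 defines general convex surrogates and gives the two positive results. Sec. 4 contains the lower bound, Sec. 5 relates it to earlier work, and Sec. 6 lists open questions. All proofs are in the Appendix.

## 2 A Multi-stage Approach to Structured Prediction

Let $k$ be even, let $R\ge1$, and let $\mathcal P$ be the cone of $k\times k$ real symmetric positive definite matrices. For $z,y\in\mathcal P$ and symmetric $v$, put
$$
\mathrm{Exp}_z(v)=z^{1/2}e^{v}z^{1/2},\qquad \mathrm{Log}_z(y)=\log\big(z^{-1/2}yz^{-1/2}\big),\qquad \mathrm{dist}(z,y)=\|\mathrm{Log}_z(y)\|,
$$
where $\|\cdot\|$ is the Frobenius norm. This is the affine-invariant geodesic distance. The output space and the loss are
$$
\mathcal Y=\{y\in\mathcal P: e^{-R}I\preceq y\preceq e^{R}I\},\qquad \triangle(z,y)=\frac{\mathrm{dist}(z,y)^2}{kR^2}. \tag{1}
$$
Thus $\triangle\le4$ on $\mathcal Y\times\mathcal Y$, and the trivial prediction $I$ always has loss at most $1$. Given a distribution $\rho$ on $\mathcal X\times\mathcal Y$, we seek $f:\mathcal X\to\mathcal Y$ whose risk $\mathcal E(f)=\int\triangle(f(x),y)\,d\rho$ is close to the infimum $\mathcal E^*$.

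**The Algorithm.** Let $T=2\sqrt k\,R$ and $\beta=2R+2$. Let $\Pi$ be the nearest point projection onto $\mathcal Y$ for $\mathrm{dist}$, and let $U$ be the set of symmetric matrices of operator norm at most $k^{-1/2}$. Start from $f_1\equiv I$. For $s=1,\dots,r$, use any regression method to find $g_s:\mathcal X\to U$ with small risk $\mathcal R_s$, and update:
$$
\mathcal R_s(g)=\frac14\int\Big\|g(x)-\frac{\mathrm{Log}_{f_s(x)}(y)}{T}\Big\|^2d\rho,\qquad
f_{s+1}(x)=\Pi\,\mathrm{Exp}_{f_s(x)}\Big(\frac{T g_s(x)}{\beta}\Big). \tag{Alg. 1}
$$
This is Riemannian gradient descent [9], with each gradient learned by regression as in gradient boosting [10].

**Intuition.** Why can one convex problem not replace these $r$ problems? Compare two ways of observing a Gaussian vector. The first reveals it exactly, except along one random direction. The second reveals it in every direction, but only to a fixed precision.

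For a convex loss with Hilbert space predictions, the second observation is almost as useful as the first. Convexity lets us average the predictions over the random direction, and the average is a regular function of the vector, so it does not need high precision.

Now, of two successive increases in precision, one brings at most half of the total possible reduction in surrogate risk. Stop just before that one and hide a random direction. Exact knowledge of all the other directions is then worth at most about half of the original total. After $m$ repetitions it is worth about $2^{-m}$, although only $m$ directions are hidden. For the geodesic loss, this same knowledge is worth almost everything.

**Notation and Assumptions.** The space $\mathcal X$ is Polish, Hilbert spaces are separable, and losses are bounded and Borel measurable. We write $\|\cdot\|_{\rm op}$ for the operator norm and $s_{\min}$ for the smallest singular value. A Gaussian matrix is *standard* if its entries are independent $N(0,1)$ variables.

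## 3 Surrogate Frameworks and Comparison Inequalities

An *$r$-stage convex surrogate* consists of nonempty convex sets $U_1,\dots,U_r$, losses $L_s(u_s,y\mid u_1,\dots,u_{s-1})$ that are convex in $u_s\in U_s$, and a decoding $d:U_1\times\dots\times U_r\to\mathcal Y$. Each loss may depend arbitrarily on the earlier predictions. The decoding is also arbitrary and may be randomized. The usual notion of a surrogate is the case $r=1$.

For a distribution $p$ on $\mathcal Y$, define the regrets
$$
\mathrm{Reg}_s(u_s,p)=\mathbb E_pL_s(u_s,y)-\inf_{u\in U_s}\mathbb E_pL_s(u,y),\qquad
\mathrm{Reg}_\triangle(z,p)=\mathbb E_p\triangle(z,y)-\inf_{z'\in\mathcal Y}\mathbb E_p\triangle(z',y),
$$
with the earlier predictions left implicit. A comparison inequality bounds the excess target risk by a nondecreasing function $\varphi$ of the total excess surrogate risk. Taking $y$ independent of $x$ and constant predictors, it implies
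$$
\mathrm{Reg}_\triangle\big(d(u_1,\dots,u_r),p\big)\le\varphi\Big(\sum_{s=1}^r\mathrm{Reg}_s(u_s,p)\Big)\qquad\text{for all }p,u_1,\dots,u_r. \tag{2}
$$
We say that the surrogate has *tolerance* $\gamma$ if a total surrogate regret of at most $\gamma$ always implies a target regret of at most $1/2$. This holds whenever $\varphi(\gamma)\le1/2$.

Multiplying a surrogate by a constant changes its tolerance, so a scale has to be fixed, as stressed in [4].

**Assumption A.** One of the following holds at all stages.

- **(a)** $U_s$ is a closed convex subset of the unit ball of a Hilbert space of any dimension, and $L_s$ is $1$-Lipschitz in $u_s$. We call such a loss *normalized*, and set $D=1$.
- **(b)** $U_s$ is a compact convex subset of $\mathbb R^D$, and $L_s$ takes values in $[0,1]$.

**Example 1.** Any Lipschitz convex loss on a bounded closed convex set in a Hilbert space satisfies (a) after rescaling. In [2] it is assumed that $\triangle(z,y)=\langle\psi(z),V\psi(y)\rangle$, which is true for the loss (1) by [8]. With $Q=\max_y\|\psi(y)\|$, the least squares surrogate $\frac14\|u-\psi(y)/Q\|^2$ on the unit ball is normalized. The comparison inequality of [2] then reads $\varphi(t)=4\|V\|Q^2\sqrt t$. The stages of Alg. 1 are normalized as well.

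The next two results show that the loss (1) is easy by both known criteria.

**Theorem 1 (Multi-stage Comparison Inequality).** *For every $\rho$ and all measurable $g_1,\dots,g_r:\mathcal X\to U$, the output of Alg. 1 satisfies*
$$
\mathcal E(f_{r+1})-\mathcal E^*\le e^{-r/(2R+2)}+16\max_{s\le r}\Big(\mathcal R_s(g_s)-\inf_g\mathcal R_s(g)\Big).
$$
*In particular, $\lceil4R+4\rceil$ stages give tolerance $1/50$.*

**Theorem 2 (Consistency in Polynomial Dimension).** *The loss (1) has a one-stage convex surrogate satisfying (b) with $D=O(k^{5/2}R\log(kR))$ that is Fisher consistent. It obeys a comparison inequality with $\varphi(t)=C_{k,R}\,t$ for some finite $C_{k,R}$.*

The surrogate in Thm. 2 merges the steps of gradient descent into one loss with rapidly decreasing weights, so $C_{k,R}$ is very large. The next section shows that this cannot be avoided.

## 4 Lower Bound Analysis

**Theorem 3 (Exponential Barrier).** *Let $\varepsilon\in(0,1/2]$, and let $r,m\ge1$ and $J\ge2$ be integers with*
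$$
8rm\le\varepsilon k,\qquad 8rm^2J\log J\le\varepsilon R.
$$
*Put $\eta=k^3J^{-m}$. For every $r$-stage convex surrogate satisfying Assumption A, there are a distribution $p$ on $\mathcal Y$, a point $z^\circ\in\mathcal Y$ and predictions $u_1,\dots,u_r$ such that*
$$
\sum_{s=1}^r\mathrm{Reg}_s(u_s,p)\le\begin{cases}\eta&\text{in case (a)},\\ 2\sqrt{rD\eta}&\text{in case (b)},\end{cases}
$$
*while, for $y\sim p$ and $\hat z=d(u_1,\dots,u_r)$,*
$$
\mathbb P\big(\triangle(z^\circ,y)>\varepsilon\big)\le\eta,\qquad \mathbb P\big(\triangle(\hat z,y)<1-\varepsilon\big)\le\eta.
$$
*In particular, $\mathrm{Reg}_\triangle(\hat z,p)\ge1-2\varepsilon-5\eta$.*

Taking $J=2$ gives a trade-off between stages, dimension and tolerance.

**Corollary 4.** *Suppose that an $r$-stage convex surrogate for the loss (1) satisfies Assumption A and has tolerance $\gamma\in(0,1/4]$. Then*
$$
r\ge\min\Big\{\frac{k}{64\lambda},\ \frac{R}{90\lambda^2}\Big\},\qquad\text{where }\lambda=\log_2\frac{Dk^4}{\gamma^2}.
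$$

This has three consequences.

1. **A single surrogate is exponentially inefficient.** If $r=1$ and $R\ge k^2$, then $D/\gamma^2\ge2^{k/64}/k^4$. The bound is superpolynomial in $k$ as soon as $R/\log^2k\to\infty$.
2. **A few stages do not help.** If $R\ge k^2$ and $D/\gamma$ is polynomial in $k$, then $r=\Omega(k/\log k)$.
3. **Least squares is nearly optimal.** If $R\le k$ and $D/\gamma$ is polynomial in $k$, then $r=\Omega(R/\log^2k)$. Alg. 1 uses $O(R)$ stages, so other convex losses can save at most a factor $O(\log^2k)$.

The proof of Thm. 3 rests on the following form of the comparison described in Sec. 2. Its left side is the best risk given a noisy observation. Its right side is the best risk given an exact observation with one random direction hidden.

**Lemma 5.** *Let $q\ge4$, $3\le h\le q$ and $0<\sigma\le1/4$. Let $L:U\times\mathbb R^{h\times q}\to\mathbb R$ be a normalized convex loss. Let $G,G'\in\mathbb R^{h\times q}$, $\zeta\in\mathbb R^{(h-1)\times q}$ and $t\in\mathbb R^{1\times q}$ be standard Gaussian, and let $O$ be a Haar orthogonal $h\times h$ matrix, all independent. Then*
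$$
\mathbb E_G\inf_u\mathbb E_{G'}L\big(u,\sqrt{1-\sigma^2}\,G+\sigma G'\big)\le
\mathbb E_{O,\zeta}\inf_u\mathbb E_tL\Big(u,O\binom{\zeta}{t}\Big)+q^2\sqrt\sigma .
$$

**Remark 1 (Finite Output Spaces).** On $\mathcal Y$ we have $\mathrm{dist}(z,y)\le e^R\|z-y\|$. Hence $\mathcal Y$ has a $1$-net $\mathcal Y_0$ with $\log|\mathcal Y_0|=O(k^2(R+\log k))$. Rounding to $\mathcal Y_0$ changes $\sqrt\triangle$ by at most $1/(\sqrt kR)$. Composing a surrogate with this rounding shows that the barrier persists for outputs of polynomial bit length. Since Thm. 3 bounds probabilities, it also applies to the unsquared distance.

**Remark 2 (Role of Assumption A).** Some restriction on the size of the surrogate is necessary. One can predict a distribution on $\mathcal Y_0$, charge its expected target loss, and decode by sampling. This surrogate is linear, and for large $kR$ it has constant tolerance, but its dimension is exponential.

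## 5 Connection with Previous Work

**Loss Embeddings.** The framework of [2] was developed further in [11], applied to manifolds in [8], and shown to have polynomial constants for many discrete losses in [12]. Cor. 4 shows that, for the loss (1) with $R=k^2$, the constant $\|V\|Q^2$ is exponential for every embedding, and that replacing least squares by another convex loss does not repair this.

**Dimension and Calibration.** Lower bounds on the dimension of consistent convex surrogates were introduced in [3] and generalized in [5]. An exponential one was recently obtained for the Jaccard loss [6]. By Thm. 2, no bound of this type can be more than polynomial here. The tension between consistency and tractability was identified in [4], through the calibration function of a quadratic surrogate. Thm. 3 establishes such a tension for all convex surrogates at once.

**Statistical Queries.** Feldman, Guzmán and Vempala [7] showed that stochastic convex programs can be solved with statistical queries, and deduced lower bounds for convex relaxations. Dagan and Feldman [13] showed that the queries must in general be adaptive. Each stage of Alg. 1 needs only $O(k^2)$ queries, so Thms. 1 and 3 show that the converse of the reduction in [7] fails. Our passage from bounded to Lipschitz losses uses John's theorem in the standard way, as in [7].

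**Geodesic Convexity.** The proof of Thm. 1 is the usual analysis of gradient descent with inexact gradients (compare [9]). Negative curvature is known to obstruct acceleration for methods that query values and gradients of the objective [14, 15]. In Cor. 4, each step may instead approximately solve an arbitrary convex program built from the outputs.

**Averaging Estimates.** Lemma 8 below is a Gaussian version of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [16], and follows their proof. Related regularity estimates underlie Lafforgue's strong property (T) [17] and the rigidity of Schur multipliers on higher rank groups [18]. Those results constrain bilinear factorizations such as the one in Example 1, and they suggested our choice of output space. The new steps are the one-sided inequality for arbitrary convex losses (Lemma 5) and its iteration (Lemma 9).

## 6 Conclusions and Future Work

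A loss can be geodesically convex, easy for statistical queries, and have a consistent convex surrogate of polynomial dimension, and still have no efficient convex surrogate. For the geodesic loss on positive definite matrices, a good comparison inequality comes from repeating least squares, and changing the convex loss cannot replace this repetition. The lower bound concerns guarantees obtained through comparison inequalities. It does not restrict estimators that are analyzed in other ways.

Three questions remain open. We have not determined the optimal one-stage tolerance, nor the optimal number of stages when $R$ is much larger than $k$. We also do not know whether the same phenomenon occurs for common losses on strings or permutations.

## Appendix

Section A proves Thms. 1 and 2. Section B proves Lemma 5 and the contraction that follows from it. Section C proves Thm. 3 and Cor. 4. Sections B and C do not depend on Section A.

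### Mathematical Setting

We use the following standard facts [19, 20].

- The cone $\mathcal P$ is a complete, simply connected Riemannian manifold of nonpositive curvature. A tangent vector $w$ at $c$ has length $\|c^{-1/2}wc^{-1/2}\|$.
- The curves $t\mapsto\mathrm{Exp}_z(tv)$ are geodesics, and the covariant acceleration of a curve $c$ is $\ddot c-\dot c\,c^{-1}\dot c$.
- The congruences $y\mapsto ByB^\top$, with $B$ invertible, are isometries.
- The set $\mathcal Y$ is compact and geodesically convex, so $\Pi$ is well defined and $1$-Lipschitz. The diameter of $\mathcal Y$ is at most $T$.

For a normalized loss, every infimum over $U$ can be taken over a fixed countable dense subset. All the infima below are therefore measurable. A near-minimizer can be chosen measurably by taking the first suitable element of that subset.

### A Comparison Inequalities

**Lemma 6.** *Let $z,y\in\mathcal P$, let $a=\mathrm{Log}_z(y)$, and let $v$ be symmetric. Then*
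$$
\|v-a\|^2\le\mathrm{dist}(\mathrm{Exp}_z(v),y)^2\le\|v-a\|^2+\big(\|a\|_{\rm op}+\|v\|_{\rm op}\big)\|v\|^2 .
$$

*Proof.* By congruence we may take $z=I$. Put $M(t)=e^{-tv/2}ye^{-tv/2}$ and $H(t)=\mathrm{dist}(e^{tv},y)^2=\mathrm{Tr}\log^2M(t)$. Since $M'=-(vM+Mv)/2$, we have $H'=-2\,\mathrm{Tr}(v\log M)$.

Work in an eigenbasis of $M(t)$, and let $\alpha_{ij}$ be the differences of the eigenvalues of $\log M(t)$. The divided difference formula for the derivative of the matrix logarithm gives
$$
H''=\sum_{i,j}v_{ij}^2\,\alpha_{ij}\coth(\alpha_{ij}/2),
$$
where $\alpha\coth(\alpha/2)$ is read as $2$ at $\alpha=0$. Now $2\le\alpha\coth(\alpha/2)\le2+|\alpha|$, and $|\alpha_{ij}|\le2(\|a\|_{\rm op}+\|v\|_{\rm op})$ for $t\in[0,1]$. Taylor's formula, with $H(0)=\|a\|^2$ and $H'(0)=-2\langle v,a\rangle$, gives both bounds. ∎

Fix a distribution $p$ on $\mathcal Y$, and let $z^*$ minimize $\mathbb E_p\mathrm{dist}(\cdot,y)^2$ over $\mathcal Y$. Since $\Pi$ does not increase distances to points of $\mathcal Y$, it is also a minimizer over $\mathcal P$. Put
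$$
\mathrm{err}(z)=\mathbb E_p\mathrm{dist}(z,y)^2-\mathbb E_p\mathrm{dist}(z^*,y)^2,\qquad \bar a(z)=\mathbb E_p\mathrm{Log}_z(y).
$$
For the same reason, $\mathrm{err}(\Pi z)\le\mathrm{err}(z)$.

**Lemma 7.** *Let $z\in\mathcal P$.*

1. *With $\kappa=\mathrm{dist}(z,z^*)$, we have $\kappa^2\le\mathrm{err}(z)\le(1+2R+\kappa)\kappa^2$.*
2. *If $\|\mathrm{Log}_z(y)\|_{\rm op}\le b-2$ for all $y\in\mathcal Y$, and $\|u\|_{\rm op}\le b$, then*
$$
\mathrm{err}\big(\mathrm{Exp}_z(u/b)\big)\le(1-1/b)\,\mathrm{err}(z)+\|u-\bar a(z)\|^2/b .
$$

*Proof.* Apply the upper bound of Lemma 6 at $z^*$ with $v=t\,\bar a(z^*)$, average over $y$, and let $t\downarrow0$. Minimality forces $\bar a(z^*)=0$. Averaging both bounds of Lemma 6 at $z^*$ now gives part 1.

Averaging the lower bound at $z$ and minimizing over $v$ gives $\mathrm{err}(z)\le\|\bar a(z)\|^2$. The upper bound with $v=u/b$ gives
$$
\mathrm{err}(\mathrm{Exp}_z(v))\le\mathrm{err}(z)-2\langle v,\bar a(z)\rangle+b\|v\|^2=\mathrm{err}(z)+\frac{\|u-\bar a(z)\|^2-\|\bar a(z)\|^2}{b}.
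$$
Part 2 follows. ∎

**Proof of Theorem 1.** Fix $x$ and let $p=\rho(\cdot\mid x)$. For $z,y\in\mathcal Y$ we have $\|\mathrm{Log}_z(y)\|_{\rm op}\le2R=\beta-2$. Hence $\bar a(f_s(x))/T\in U$, and the regret of $g_s(x)$ at stage $s$ equals $\|Tg_s(x)-\bar a(f_s(x))\|^2/(4T^2)$.

Apply Lemma 7(2) with $b=\beta$ and $u=Tg_s(x)$, divide by $kR^2=T^2/4$, and integrate over $x$:
$$
\mathcal E(f_{s+1})-\mathcal E^*\le\Big(1-\frac1\beta\Big)\big(\mathcal E(f_s)-\mathcal E^*\big)+\frac{16}{\beta}\Big(\mathcal R_s(g_s)-\inf_g\mathcal R_s(g)\Big).
$$
Iterating from $\mathcal E(f_1)\le1$ proves the inequality. The tolerance follows from $e^{-2}+16/50<1/2$. ∎

**Proof of Theorem 2.** Put $b=2T+2$. Choose an integer $n=O(T\log T)$ such that $\varrho=1/(124(T+n+1))$ satisfies $T^2e^{-n/b}\le\varrho^2/2$. The prediction is a tuple $u=(u_1,\dots,u_{n+1})$ of symmetric matrices, with $\|u_s\|\le2T$ for $s\le n$ and $\|u_{n+1}\|\le\varrho$. Its dimension is $(n+1)k(k+1)/2$, as required. Define
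$$
z_1=I,\qquad z_{s+1}=\mathrm{Exp}_{z_s}(u_s/b)\quad(s\le n),\qquad z(u)=\mathrm{Exp}_{z_{n+1}}(u_{n+1}),
$$
$$
\ell_s=\|u_s-\mathrm{Log}_{z_s}(y)\|^2\quad(s\le n),\qquad \ell_{n+1}=\mathrm{dist}(z(u),y)^2 .
$$
The surrogate is $L=\sum_{s=1}^{n+1}w^s\ell_s$ for a small $w\in(0,1/2]$, and the decoding is $\Pi z(u)$. Every step has length at most $1$, so $\mathrm{dist}(z(u),y)\le T+n+1$.

*Step 1: the last term is strongly convex in $u_{n+1}$.* By congruence take $z_{n+1}=I$, and consider $c(t)=e^{v+ta}$ at $t=0$. The length of its covariant acceleration is the norm of
$$
A(v)=e^{-v/2}\big(\ddot c-\dot c\,e^{-v}\dot c\big)e^{-v/2}.
$$
For complex $v$ with $\|v\|\le1$, the exponential series gives $\|\dot c\|\le e\|a\|$ and $\|\ddot c\|\le e\|a\|^2$. Hence $\|A(v)\|\le(e^2+e^4)\|a\|^2\le62\|a\|^2$. The map $A$ is holomorphic and $A(0)=0$, so the Schwarz lemma gives $\|A(v)\|\le62\|v\|\|a\|^2$.

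By Lemma 6 and its proof, the speed of $c$ is at least $\|a\|$, and $\mathrm{dist}(\cdot,y)^2$ has Riemannian Hessian at least $2$ and gradient of length $2\,\mathrm{dist}(\cdot,y)$. For $\|v\|\le\varrho$ we obtain
$$
\frac{d^2}{dt^2}\mathrm{dist}(c(t),y)^2\Big|_{t=0}\ge2\|a\|^2-124(T+n+1)\varrho\|a\|^2=\|a\|^2 .
$$

*Step 2: joint convexity.* By smoothness and compactness, all the $\ell_s$ and their Hessians in $u$ are bounded by some $C$ that does not depend on $y$ or $w$. Each $\ell_s$ depends only on $u_1,\dots,u_s$, and its Hessian in $u_s$ is at least the identity. Its second derivative in a direction $(a_1,\dots,a_{n+1})$ is therefore at least
$$
\|a_s\|^2-2C\|a_s\|\|a_{<s}\|-C\|a_{<s}\|^2\ge\tfrac12\|a_s\|^2-(2C^2+C)\|a_{<s}\|^2 .
$$
In the weighted sum, the coefficient of $\|a_s\|^2$ is at least $w^s\big(\tfrac12-2(2C^2+C)w\big)$. Choose $w$ so that this is positive and $2Cw\le\varrho^2/2$. Then $L$ is strongly convex, uniformly in $y$, and takes values in $[0,1]$.

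*Step 3: consistency.* Let $u^*$ minimize $\mathbb E_pL$, and let $z_s$ be its trajectory. Suppose that $\mathrm{err}(z_s)\le T^2$, which is true for $s=1$. By Lemma 7(1), $\mathrm{dist}(z_s,y)\le2T$ for all $y\in\mathcal Y$, so $\bar a(z_s)$ is a feasible value of $u_s$.

Substituting it for $u_s^*$ leaves the earlier terms unchanged, lowers the $s$-th expected term by $w^s\|u^*_s-\bar a(z_s)\|^2$, and raises the later ones by at most $2Cw^{s+1}$. Minimality gives $\|u_s^*-\bar a(z_s)\|^2\le\varrho^2/2$. By Lemma 7(2),
$$
\mathrm{err}(z_{s+1})\le(1-1/b)\,\mathrm{err}(z_s)+\varrho^2/(2b)\le T^2 .
$$
Induction yields $\mathrm{err}(z_{n+1})\le T^2e^{-n/b}+\varrho^2/2\le\varrho^2$, so $\mathrm{dist}(z_{n+1},z^*)\le\varrho$. The variable $u_{n+1}$ appears only in $\ell_{n+1}$, and it can reach $z^*$. Hence $z(u^*)=z^*$.

Finally, $z(\cdot)$ is Lipschitz on its compact domain. By Lemma 7(1), the target regret of $u$ is at most a constant times $\|u-u^*\|^2$. By strong convexity, this is at most a constant times the surrogate regret. The constants do not depend on $p$, so the inequality can be integrated over $x$. ∎

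### B The Value of Information for a Convex Loss

**Lemma 8 (Averaging).** *Let $q\ge4$ and $3\le h\le q$. Let $O$ be a Haar orthogonal $h\times h$ matrix with last column $v$. Let $u(O,\xi)$, for $\xi\in\mathbb R^{h\times q}$, be measurable with values in the unit ball of a Hilbert space. Suppose that $u(O,\xi+vt)=u(O,\xi)$ for all $t\in\mathbb R^{1\times q}$, and put $F(\xi)=\mathbb E_Ou(O,\xi)$. Then, for standard Gaussian $\xi$ and every fixed $a\in\mathbb R^{h\times q}$,*
$$
\mathbb E\|F(\xi+a)-F(\xi)\|\le2q^{3/4}\|a\|^{1/2}.
$$

*Proof.* Let $\chi$ be the square root of the standard Gaussian density. Put $f_O=u(O,\cdot)\chi$ and $f=F\chi=\mathbb E_Of_O$. Hats denote unitary Fourier transforms, and $L^2$ refers to Lebesgue measure.

We have $\|f_O\|_{L^2}\le1$. By the invariance of $u$, the derivative of $f_O$ in the direction $ve_j^\top$ is $-\frac12(v^\top\xi)_jf_O$. Plancherel's theorem gives
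$$
\int\big(1+\|v^\top\omega\|^2\big)\|\hat f_O(\omega)\|^2\,d\omega\le1+\frac q4\le\frac q2 . \tag{3}
$$

Fix $\omega\ne0$. By the singular value decomposition, $\|v^\top\omega\|^2$ is a convex combination of terms $\|\omega\|^2\langle v,x_i\rangle^2$ with unit vectors $x_i$. For $h\ge3$, the density of $\langle v,x_i\rangle$ is at most $\sqrt{h/(2\pi)}$. Since $s\mapsto1/(1+s)$ is convex,
$$
\mathbb E_O\frac1{1+\|v^\top\omega\|^2}\le\sqrt{\frac h{2\pi}}\int_{\mathbb R}\frac{ds}{1+\|\omega\|^2s^2}=\frac{\sqrt{\pi h/2}}{\|\omega\|}.
$$
The Cauchy–Schwarz inequality now gives
$$
\|\omega\|\,\|\hat f(\omega)\|^2\le\sqrt{\pi h/2}\;\mathbb E_O\big[(1+\|v^\top\omega\|^2)\|\hat f_O(\omega)\|^2\big].
$$
Integrating, and using (3) together with $|e^{i\langle\omega,a\rangle}-1|^2\le2\|\omega\|\|a\|$, we obtain
$$
\|f(\cdot+a)-f\|_{L^2}^2\le\sqrt{\pi/2}\;q^{3/2}\|a\| .
$$
Also $\|\chi(\cdot+a)-\chi\|^2_{L^2}=2(1-e^{-\|a\|^2/8})\le\|a\|$. Now write
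$$
\big(F(\cdot+a)-F\big)\chi=\big(f(\cdot+a)-f\big)+F(\cdot+a)\big(\chi-\chi(\cdot+a)\big).
$$
Since $\|F\|\le1$, the $L^2$ norm of the left side is at most $\big((\pi/2)^{1/4}q^{3/4}+1\big)\|a\|^{1/2}\le2q^{3/4}\|a\|^{1/2}$. This norm bounds the expectation in the statement. ∎

**Proof of Lemma 5.** Let $W$ be the expectation on the right side of the lemma, and let $\alpha>0$. Choose a measurable $\alpha$-minimizer for each $(O,\zeta)$.

The matrix $\xi=O\binom\zeta t$ is standard Gaussian and independent of $O$, and $\zeta$ consists of the first $h-1$ rows of $O^\top\xi$. The chosen minimizer is therefore a function $u(O,\xi)$ as in Lemma 8. Its average $F(\xi)$ lies in $U$, and Jensen's inequality gives
$$
\mathbb E\,L(F(\xi),\xi)\le\mathbb E\,L(u(O,\xi),\xi)\le W+\alpha .
$$

Now represent the standard Gaussian matrix as $\xi=\sqrt{1-\sigma^2}\,G+\sigma G'$, and put $a=G/\sqrt{1-\sigma^2}-\xi$. The matrices $a$ and $\xi$ are jointly Gaussian and uncorrelated, hence independent. Moreover $\mathbb E\|a\|^2=hq\sigma^2/(1-\sigma^2)$.

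The prediction $F(\xi+a)$ depends only on $G$. By the Lipschitz property and Lemma 8, the left side of the lemma is at most
$$
\mathbb E\,L(F(\xi+a),\xi)\le W+\alpha+2q^{3/4}\big(\mathbb E\|a\|^2\big)^{1/4}\le W+\alpha+2.1\,q^{5/4}\sqrt\sigma .
$$
For $q\ge4$ we have $2.1\,q^{5/4}\le q^2$. Let $\alpha\to0$. ∎

To iterate Lemma 5, we keep track of a family of Gaussian distributions. A *channel of height $h\le q$* is given by matrices $A,B\in\mathbb R^{q\times q}$ with $A$ invertible. It assigns to each $\zeta\in\mathbb R^{h\times q}$ the distribution
$$
\nu_\zeta=\text{law of }\ B+A\binom{\zeta}{Z},\qquad Z\in\mathbb R^{(q-h)\times q}\text{ standard Gaussian}.
$$
Expectations over $\zeta$ always refer to a standard Gaussian matrix of the appropriate size.

For a normalized convex loss $L$ on $U\times\mathbb R^{q\times q}$, write $L(u,\mu)=\int L(u,\xi)\,d\mu(\xi)$. The *value* of the channel is the reduction in risk obtained by knowing $\zeta$:
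$$
\mathrm{val}(\nu)=\inf_u\mathbb E_\zeta L(u,\nu_\zeta)-\mathbb E_\zeta\inf_uL(u,\nu_\zeta)=\inf_u\mathbb E_\zeta\,\mathrm{Reg}(u,\nu_\zeta)\in[0,2]. \tag{4}
$$

Fix $J\ge2$ and $0<\sigma\le1/4$. Draw $\theta=(\tau,G,O)$ with independent components: $\tau$ uniform on $\{0,\dots,J-1\}$, $G\in\mathbb R^{h\times q}$ standard Gaussian, and $O$ Haar orthogonal. The *refinement* of $\nu$ by $\theta$ is
$$
\nu^\theta_{\zeta'}=\mathbb E_t\,\nu_{\Theta(\zeta',t)},\qquad
\Theta(\zeta',t)=\sqrt{1-\sigma^{2\tau}}\,G+\sigma^\tau O\binom{\zeta'}{t},\qquad \zeta'\in\mathbb R^{(h-1)\times q},
$$
where $t$ is a standard Gaussian row. This is a channel of height $h-1$ with $A^\theta=A\,\mathrm{diag}(\sigma^\tau O,I_{q-h})$. Hence
$$
s_{\min}(A^\theta)\ge\sigma^{J-1}s_{\min}(A). \tag{5}
$$

When $\theta$, $\zeta'$ and $t$ are all random, $\Theta(\zeta',t)$ is standard Gaussian. Let $\Xi$ be a nonnegative combination of regrets $\mathrm{Reg}(u,\cdot)$ and probabilities of fixed events. Each regret is a supremum of linear functionals of the distribution, so Jensen's inequality gives
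$$
\mathbb E_\theta\mathbb E_{\zeta'}\,\Xi(\nu^\theta_{\zeta'})\le\mathbb E_\zeta\,\Xi(\nu_\zeta). \tag{6}
$$

**Lemma 9 (Contraction).** *If $q\ge4$ and $\nu$ has height $h\ge3$, then*
$$
\mathbb E_\theta\,\mathrm{val}(\nu^\theta)\le\frac{\mathrm{val}(\nu)}J+q^2\sqrt\sigma .
$$

*Proof.* The loss $\tilde L(u,\zeta)=L(u,\nu_\zeta)$ is normalized and convex. For $j=0,\dots,J$, put
$$
W_j=\mathbb E_G\inf_u\mathbb E_{G'}\tilde L\big(u,\sqrt{1-\sigma^{2j}}\,G+\sigma^jG'\big).
$$
Then $W_0=\inf_u\mathbb E_\zeta\tilde L(u,\zeta)$ and $W_J\ge\mathbb E_\zeta\inf_u\tilde L(u,\zeta)$. Thus $W_0-W_J\le\mathrm{val}(\nu)$.

Condition on $\tau=j$, and consider the two terms of the difference in (4) for $\nu^\theta$. The first has mean $W_j$, because $O\binom{\zeta'}t$ is standard Gaussian for every $O$.

For the second, fix $G$ and apply Lemma 5 to the loss $(u,\xi)\mapsto\tilde L(u,\sqrt{1-\sigma^{2j}}\,G+\sigma^j\xi)$. Then average over $G$. The left side of Lemma 5 becomes $W_{j+1}$, since
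$$
(1-\sigma^{2j})+\sigma^{2j}(1-\sigma^2)=1-\sigma^{2j+2}.
$$
So the second term has mean at least $W_{j+1}-q^2\sqrt\sigma$, and
$$
\mathbb E\big[\mathrm{val}(\nu^\theta)\mid\tau=j\big]\le W_j-W_{j+1}+q^2\sqrt\sigma .
$$
The average over $j$ telescopes. ∎

### C Proof of the Lower Bound

Let $q=k/2$. We first embed $q\times q$ matrices in $\mathcal Y$ so that the loss behaves like the rank of their difference. Given $b>0$ with $\Lambda=e^R/(1+b)^2\ge1$, call $\xi\in\mathbb R^{q\times q}$ *admissible* if $\|\xi\|_{\rm op}\le b$. For admissible $\xi$, put
$$
\iota(\xi)=N(\xi)\,K\,N(\xi)^\top,\qquad N(\xi)=\begin{pmatrix}I&0\\ \xi&I\end{pmatrix},\qquad K=\begin{pmatrix}\Lambda I&0\\0&\Lambda^{-1}I\end{pmatrix}.
$$
For all other $\xi$, put $\iota(\xi)=I$.

**Lemma 10.** *The map $\iota$ takes values in $\mathcal Y$. For admissible $\xi,\xi'$,*
$$
\triangle(\iota(\xi),\iota(\xi'))\le\frac{4\,\mathrm{rank}(\xi-\xi')}{q},\qquad
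\sqrt{\triangle(\iota(\xi),\iota(\xi'))}\ge\frac2R\log\big(\Lambda\,s_{\min}(\xi-\xi')\big).
$$

*Proof.* The singular value decomposition of a matrix $M$ reduces $N(M)$ to blocks $\left(\begin{smallmatrix}1&0\\ s&1\end{smallmatrix}\right)$, one for each singular value $s$ of $M$. Such a block has singular values $\mu(s)^{\pm1}$, where $\mu(s)\ge1$ solves $\mu-1/\mu=s$. Thus $\max\{1,s\}\le\mu(s)\le1+s$. In particular, the eigenvalues of $\iota(\xi)$ lie between $\Lambda^{-1}(1+b)^{-2}=e^{-R}$ and $\Lambda(1+b)^2=e^R$.

The congruence by $K^{-1/2}N(\xi)^{-1}$ sends $\iota(\xi)$ to $I$. It sends $\iota(\xi')$ to $N(M)N(M)^\top$ with $M=\Lambda(\xi'-\xi)$. If $s_1,\dots,s_q$ are the singular values of $\xi-\xi'$, it follows that
$$
\triangle(\iota(\xi),\iota(\xi'))=\frac4{qR^2}\sum_{i=1}^q\log^2\mu(\Lambda s_i).
$$
Both claims follow from $\mu(0)=1$ and $\max\{1,\Lambda s_i\}\le\mu(\Lambda s_i)\le1+2\Lambda b\le e^R$. ∎

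**Proof of Theorem 3, case (a).** If $\eta\ge1$, any $p$ and sufficiently accurate minimizers will do, so assume $\eta<1$. Put
$$
\delta=J^{-m},\qquad\sigma=\delta^2,\qquad b=q/\delta .
$$
The hypotheses give $q\ge8$ and $rm\le q/8$, so every channel below has height at least $3$. Since $1+b\le k/\delta$ and $k^2<1/\delta$, we have $\Lambda\ge e^R\delta^3\ge1$. Through $\iota$, we regard each surrogate loss as a loss with outputs in $\mathbb R^{q\times q}$.

*Step 1: choosing the predictions.* For a distribution $\mu$ on $\mathbb R^{q\times q}$, let
$$
\Xi_s(\mu)=\delta^{-1}\mu\big(\|\xi\|_{\rm op}>b\big)+\sum_{i=1}^s\mathrm{Reg}_i(u_i,\mu).
$$
We claim that, for each $s=0,\dots,r$, there are $u_1,\dots,u_s$ and a channel $\nu$ of height $q-sm$ such that
$$
s_{\min}(A)\ge\sigma^{(J-1)sm},\qquad\mathbb E_\zeta\,\Xi_s(\nu_\zeta)\le(1+3sq^2)\,\delta . \tag{7}
$$
For $s=0$, take $A=I$ and $B=0$. Markov's inequality gives $\mathbb P(\|\zeta\|_{\rm op}>b)\le q^2/b^2=\delta^2$, as needed.

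Suppose that (7) holds for $s-1$. The predictions $u_1,\dots,u_{s-1}$ determine the loss $L_s$. Apply $m$ independent random refinements to $\nu$, and call the result $\nu'$. By (5), it always satisfies the first bound in (7). By Lemma 9, its value for $L_s$ satisfies
$$
\mathbb E\,\mathrm{val}(\nu')\le2J^{-m}+2q^2\sqrt\sigma=(2+2q^2)\,\delta .
$$
By (6), the refinements do not increase the mean of $\Xi_{s-1}$. Hence some realization of $\nu'$ satisfies
$$
\mathbb E_\zeta\,\Xi_{s-1}(\nu'_\zeta)+\mathrm{val}(\nu')\le\big(1+3(s-1)q^2\big)\delta+(2+2q^2)\delta .
$$
By (4), we can choose $u_s$ with $\mathbb E_\zeta\mathrm{Reg}_s(u_s,\nu'_\zeta)\le\mathrm{val}(\nu')+\delta$. Since $3+2q^2\le3q^2$, this proves (7) for $s$.

From now on, $\nu$ is the channel obtained for $s=r$. The decoded prediction $\hat z=d(u_1,\dots,u_r)$ does not depend on $\zeta$.

*Step 2: no fixed prediction is good.* Let $\bar\nu=\mathbb E_\zeta\nu_\zeta$. By (7), a sample from $\bar\nu$ fails to be admissible with probability at most $4rq^2\delta^2$. Let $\xi,\xi'$ be two independent samples. Then $\xi-\xi'=\sqrt2\,AG$, with $G$ a standard Gaussian $q\times q$ matrix.

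If $s_{\min}(G)<\delta^2$, some column of $G$ is within $\sqrt q\,\delta^2$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so this event has probability at most $q^{3/2}\delta^2$. Therefore, with probability at least $1-9rq^2\delta^2$, both samples are admissible and
$$
\Lambda\,s_{\min}(\xi-\xi')\ge e^R\delta^{2(J-1)rm+5}\ge e^R\delta^{4Jrm}\ge e^{(1-\varepsilon/2)R}.
$$
The last step uses $8rm^2J\log J\le\varepsilon R$. On this event, Lemma 10 gives $\sqrt{\triangle(\iota(\xi),\iota(\xi'))}\ge2-\varepsilon$.

Let $S=\{\xi:\triangle(\hat z,\iota(\xi))<1-\varepsilon\}$. Since $\sqrt\triangle$ is a metric, any $\xi,\xi'\in S$ satisfy
$$
\sqrt{\triangle(\iota(\xi),\iota(\xi'))}<2\sqrt{1-\varepsilon}\le2-\varepsilon .
$$
Consequently $\bar\nu(S)^2\le9rq^2\delta^2$.

*Step 3: choosing the distribution.* Combining the last bound with (7),
$$
\mathbb E_\zeta\big[\Xi_r(\nu_\zeta)+\nu_\zeta(S)\big]\le4rq^2\delta+3\sqrt r\,q\,\delta\le k^3\delta=\eta .
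$$
If the decoding is randomized, Step 2 applies to each value of $\hat z$, and we average $\nu_\zeta(S)$ over those values.

Fix $\zeta$ for which the bracket is at most $\eta$, and let $p$ be the image of $\nu_\zeta$ under $\iota$. All terms in the bracket are nonnegative. Hence the total surrogate regret is at most $\eta$, and so is $\mathbb P(\triangle(\hat z,y)<1-\varepsilon)$.

Moreover, $\nu_\zeta$ gives mass at most $\delta\eta\le\eta<1$ to the matrices that are not admissible. So the affine space $\{B+A\binom\zeta Z:Z\in\mathbb R^{rm\times q}\}$, which carries $\nu_\zeta$, contains an admissible $\xi^\circ$. Any two points of this space differ by a matrix of rank at most $rm$. By Lemma 10, the point $z^\circ=\iota(\xi^\circ)$ satisfies $\triangle(z^\circ,y)\le4rm/q\le\varepsilon$ with probability at least $1-\eta$.

Finally, since $\triangle\le4$,
$$
\mathrm{Reg}_\triangle(\hat z,p)\ge(1-\varepsilon)(1-\eta)-(\varepsilon+4\eta)\ge1-2\varepsilon-5\eta. \qquad∎
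$$

**Proof of Theorem 3, case (b).** By John's theorem, there are affine coordinates on the affine hull of $U_s$ in which $\mathbb B\subseteq U_s\subseteq D\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Fix $\alpha\in(0,1)$ and let $U'_s=(1-\alpha)U_s$.

Since $U_s'+\alpha\mathbb B\subseteq U_s$, every convex function from $U_s$ to $[0,1]$ is $(1/\alpha)$-Lipschitz on $U'_s$. Hence
$$
L_s'(u,y)=\frac\alpha D\,L_s(Du,y),\qquad u\in U_s'/D,
$$
is normalized. Convexity also gives $L_s((1-\alpha)u,y)\le L_s(u,y)+\alpha$ on $U_s$. Therefore the regret of $Du$ for $L_s$ is at most $D/\alpha$ times the regret of $u$ for $L_s'$, plus $\alpha$.

Apply case (a) to the losses $L'_s$. We obtain the two probability bounds, together with a total regret of at most $D\eta/\alpha+r\alpha$ for the original losses. If $D\eta<r$, take $\alpha=\sqrt{D\eta/r}$. Otherwise take $\alpha=1/2$, and note that the total regret is always at most $r\le2\sqrt{rD\eta}$. ∎

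**Proof of Corollary 4.** Let
$$
m=\Big\lfloor\min\Big\{\frac k{64r},\ \sqrt{\frac R{90r}}\Big\}\Big\rfloor .
$$
It suffices to prove $m+1\le\lambda$, since then one of the two terms in the minimum is less than $\lambda$. The inequality is clear if $m=0$.

If $m\ge1$, Thm. 3 applies with $\varepsilon=1/8$, $J=2$ and $\eta=k^32^{-m}$. Suppose that $4rD\eta\le\gamma^2$. Then $\eta\le1/64$, and in both cases of Assumption A the total surrogate regret in Thm. 3 is at most $\gamma$. The target regret is at least $3/4-5/64>1/2$, which contradicts the tolerance. Hence $4rD\eta>\gamma^2$. Since $8r\le k$,
$$
2^{m+1}<\frac{8rDk^3}{\gamma^2}\le\frac{Dk^4}{\gamma^2}=2^\lambda . \qquad∎
$$
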